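# NEARLY LINEAR COMPLEXITY AT MESH ACCURACY FOR POISSON CONTROL ON A CUBE WITH POINTWISE CONTROL, STATE AND GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex control problems for the Poisson equation on the unit cube in $\mathbb R^d$, $d\ge2$, discretized on a uniform mesh with $n=h^{-d}$ cells. Arbitrary pointwise bounds are imposed simultaneously on the control, on the state and on $\sqrt{1+|\nabla y|_2^2}$. We assume that some feasible control has a norm bounded independently of $h$, but require no constraint qualification. We give a randomized penalty method which uses $n(\log n)^{O(1)}$ operations in real arithmetic. With high probability it returns a control which obeys its bounds, exceeds the optimal discrete cost by at most $O(h^2)$, and violates the other constraints by $O(h)$ in the maximum norm. Under a mesh-independent Slater condition the violation is $O(h^2)$ and the $L^2$-distance to the discrete solution is $O(h)$.

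**Key words.** Pointwise constraints, gradient constraints, penalty methods, constraint qualification, randomized algorithms, complexity.

**AMS subject classifications.** 49M30, 65K05, 65Y20, 90C25

## 1. Introduction.

Let $d\ge2$, $L\ge1$, $h=2^{-L}$, and let $\Omega_h=h\{0,\dots,2^L-1\}^d$ be a grid with $n=h^{-d}$ points. We ask how many operations are needed to solve

$$(P)\qquad \min_{u\in B}J(u)\quad\text{subject to}\quad \eta_i(Ku(x))\le\varphi_i(x),\quad x\in\Omega_h,\ i=1,\dots,m.$$

Here $B\subset\mathbb R^{\Omega_h}$ is a product of closed, possibly unbounded intervals, the bounds $\varphi_i(x)\in\mathbb R\cup\{\infty\}$ are arbitrary, and

$$Ku(x)=h^d\sum_{\xi\in\Omega_h}k(x,\xi)u(\xi)\in\mathbb R^s .$$

Grid functions carry the inner product $\langle f,g\rangle=h^d\sum_xf(x)\cdot g(x)$, its norm $\|\cdot\|$, and the norm $\|f\|_\infty=\max_x|f(x)|_2$. Distances $|x-\xi|$ between grid points are taken in the maximum norm. We say that $f$ *has a pole at* $a\in\Omega_h$ if, with a fixed constant $c_K$,

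$$|f(x)|_2\le c_K(h+|x-a|)^{1-d},\qquad |f(x)-f(x')|_2\le c_Kh(h+|x-a|)^{-d}\tag{1.1}$$

for all $x,x'\in\Omega_h$ with $|x-x'|\le h$. The following hypotheses are in force in sections 2 to 5.

(P1) There is a feasible point $u_f$ with $\|u_f\|\le M$, and $\|DJ(0)\|\le M$.

(P2) $J$ is strongly convex with modulus $\alpha>0$, and $DJ$ is Lipschitz with modulus 1.

(P3) Each $\eta_i:\mathbb R^s\to\mathbb R$ is convex, and $\eta_i$ and $D\eta_i$ are Lipschitz with modulus 1.

(P4) Each column $k_\xi:=k(\cdot,\xi)$ has a pole at $\xi$, and each row $k(x,\cdot)$ has a pole at $x$.

(P5) $Ku$ and $DJ(u)$ can be evaluated in $\tilde O(n)$ operations, and a value of $k$, $\eta_i$ or $D\eta_i$ in $\tilde O(1)$ operations.

Generic constants $C$ depend only on $d,s,m,\alpha,M,c_K$ and the constants in (P5). The algorithm knows these numbers, but not $u_f$. The symbol $\tilde O$ hides such constants and fixed powers of the logarithms of $n$ and of the penalty, accuracy and confidence parameters. Real arithmetic, comparisons, elementary functions and uniform random numbers have unit cost. We write $\bar u$ for the solution of (P) and

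$$V(u)=\max\Big\{0,\ \max_{i,x}\big(\eta_i(Ku(x))-\varphi_i(x)\big)\Big\}$$

for the constraint violation, which is a convex function.

**Example 1** Our model is the control problem of Gfrerer [10] on $\Omega=(0,1)^d$, with an optional lower bound on the control:

$$\begin{aligned}\min\ &\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\beta2\|u-u_d\|^2_{L^2(\Omega)}\\ \text{subject to }&-\triangle y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\ &\underline\varphi_u\le u\le\varphi_u,\qquad y\le\varphi_y,\qquad|\nabla y|_2\le\varphi_g .\end{aligned}$$

Here $\beta>0$ and $\varphi_g\ge0$. As in [10], we write the last constraint, and measure its violation, in the form

$$\sqrt{1+|\nabla y|_2^2}\le\sqrt{1+\varphi_g^2}.\tag{1.2}$$

Section 6 shows that the standard discretization satisfies (P2)–(P5).

Gfrerer proves that a large class of penalty methods converges for such problems without a constraint qualification, and he solves the subproblems by a smoothed Newton method. His experiments stop when the violations and an estimate of the excess cost are of order $h^2$. The observed iteration numbers grow only slowly under refinement, also in an example where the Slater condition fails. This suggests that the constrained problem may cost little more than the Poisson equation itself, but the theory in [10] gives no bound on the work.

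We prove such a bound for a different penalty method. Under (P1)–(P5), $\tilde O(n)$ operations give, with high probability, excess cost at most $h^2$ and violation $O(h)$. Under a mesh-independent Slater condition the same run gives violation $O(h^2)$, the order required in [10], and $\|u-\bar u\|=O(h)$. For comparison, the discretization error estimate of [8] for gradient constraints is of order $h^{1/2}$, up to a logarithm. Nothing is assumed about the smoothness of the bounds, the shape of the active sets or strict complementarity.

To our knowledge no nearly linear bound was available for these constraints. Semismooth Newton methods for them are analyzed in [13]. Mesh dependence of active set iterations is studied in [17], and preconditioning under control and state constraints in [1]. A nearly linear algorithm is known for obstacle problems with a graph Laplacian [6], and a scalable two-level method for fourth-order obstacle problems [18]. Both concern bounds on the unknown itself.

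General methods give larger exponents, even under a Slater condition. Nesterov's smoothing technique [16] needs $\tilde O(\sqrt n)$ Poisson solves for $\|u-\bar u\|\le h$, hence $\tilde O(n^{3/2})$ operations. For linear programs with the sparsity of a grid, the interior point method of [9] has exponent $3/2$ if $d=2$ and $11/6$ if $d=3$, although it reaches high accuracy. The matrix-vector bound for games in [15] corresponds to about $n^{1/3}$ products at the relative accuracy $n^{-1/2}$ which arises here.

Our starting point is the sampling approach to matrix games of [11], [7], together with sampling from differences [4] and the use of data structures for the iterates [5]. At our accuracy this approach takes about $n$ steps, but each step involves a dense row and a dense column of $K$. We replace these by unbiased estimates consisting of $L+1$ indicator functions of dyadic cubes, at the price of logarithmic factors in the variance bound. We then show that both nonlinear sampling distributions can be maintained under such updates. The construction borrows the multilevel expansion of singular kernels [3], the geometric rounding of one-dimensional functions used in [6], and the certificates of kinetic data structures [2].

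Section 2 states the main theorem and reduces it to a proximal subproblem. Section 3 constructs the random rows and columns. Section 4 describes the method for the subproblem and estimates its error, and section 5 bounds its cost. Section 6 returns to Example 1.

## 2. A penalty method for solving (P).

THEOREM 2.1. *Assume (P1)–(P5) and let $0<\varepsilon\le1$. Algorithm 1 below uses*

$$\tilde O\big(n(1+h^2\varepsilon^{-2})\big)$$

*operations and, with probability at least $1-1/n$, returns $u\in B$ with the following properties.*

1. *$J(u)\le J(\bar u)+\varepsilon^2$ and $V(u)\le C\varepsilon$.*
2. *If $\Lambda_*\ge1$ is any number such that*
$$J(\bar u)\le J(z)+\Lambda_*V(z)\quad\forall z\in B,\tag{2.1}$$
*then $V(u)\le16\Lambda_*\varepsilon^2$ and $\|u-\bar u\|\le C\Lambda_*\varepsilon$.*

The algorithm does not need to know whether (2.1) holds. If $u_f$ satisfies the inequalities of (P) with a margin $\sigma>0$, then $(\sigma z+V(z)u_f)/(\sigma+V(z))$ is feasible for every $z\in B$. Convexity of $J$ then gives (2.1) with $\Lambda_*=\max\{1,(J(u_f)-J(\bar u))/\sigma\}$.

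We call a point of $B$ a *$\tau$-minimizer* of a function if its value exceeds the minimum over $B$ by at most $\tau$. The main work lies in the next statement, whose proof is completed in section 5.

PROPOSITION 2.2. *Let $\Lambda\ge1$, $\tau,\vartheta\in(0,1]$ and $\|v\|\le M'$. With probability at least $1-\vartheta$, a $\tau$-minimizer of*

$$F_v(u)=\tfrac12\|u-v\|^2+\Lambda V(u)$$

*can be computed in $\tilde O(n+h^{2-d}\Lambda^2/\tau)$ operations. The constants may depend on $M'$.*

LEMMA 2.3. *The same holds with $J_\Lambda=J+\Lambda V$ in place of $F_v$.*

*Proof.* We use the proximal gradient method. Put $u^0=0$ and let $u^{k+1}$ be an $(\alpha\tau/2)$-minimizer of

$$J(u^k)+\langle DJ(u^k),u-u^k\rangle+\tfrac12\|u-u^k\|^2+\Lambda V(u).$$

Up to a constant, this model is $F_v$ with $v=u^k-DJ(u^k)$. It lies between $J_\Lambda(u)$ and $J_\Lambda(u)+\frac{1-\alpha}2\|u-u^k\|^2$. Let $z$ minimize $J_\Lambda$ on $B$. Testing the model at $u^k+\alpha(z-u^k)$ and using strong convexity gives

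$$J_\Lambda(u^{k+1})-J_\Lambda(z)\le(1-\alpha)\big(J_\Lambda(u^k)-J_\Lambda(z)\big)+\alpha\tau/2,\qquad k\ge1.$$

Testing the first model at $u_f$ gives $J_\Lambda(u^1)\le J(0)+C$. Moreover $J_\Lambda(u)\ge J(0)-M\|u\|+\frac\alpha2\|u\|^2$. Hence all $u^k$ and all $v$ are bounded by a constant, and $O(\log(2/\tau))$ steps suffice. We divide the failure probability among these steps. □

**Algorithm 1**

1. For $\Lambda=1,2,4,\dots$ compute a $\min\{1,\Lambda^2\varepsilon^2\}$-minimizer $u_\Lambda$ of $J_\Lambda$. Stop as soon as $V(u_\Lambda)\le4\Lambda\varepsilon^2$.
2. If $\Lambda=1$, return $u_1$. Otherwise return $\theta u_{\Lambda/2}+(1-\theta)u_\Lambda$, where $\theta=2\Lambda\varepsilon^2/V(u_{\Lambda/2})\in(0,1)$.

*Proof of Theorem 2.1.* Suppose that all calls of Lemma 2.3 succeed. Comparison with $\bar u$ gives

$$J(u_\Lambda)+\Lambda V(u_\Lambda)\le J(\bar u)+\Lambda^2\varepsilon^2.\tag{2.2}$$

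If the loop does not stop at $\Lambda$, then $3\Lambda^2\varepsilon^2\le J(\bar u)-J(u_\Lambda)\le C$. So the final $\Lambda$ is at most $C/\varepsilon$. There are $O(\log(2/\varepsilon))$ calls, each costing $\tilde O(n+h^{2-d}\varepsilon^{-2})$. We divide the failure probability $1/n$ among them and abort a run which exceeds the resulting budget.

If $\Lambda=1$, then $J(u)\le J(\bar u)+\varepsilon^2$ and $V(u)\le4\varepsilon^2$. Otherwise convexity and (2.2) yield

$$J(u)\le J(\bar u)+\Lambda^2\varepsilon^2-\theta\tfrac\Lambda2V(u_{\Lambda/2})=J(\bar u),\qquad V(u)\le6\Lambda\varepsilon^2 .$$

This proves the first assertion.

From (2.1) and (2.2) we get $(\Lambda-\Lambda_*)V(u_\Lambda)\le\Lambda^2\varepsilon^2$, so the loop stops once $\Lambda\ge\frac43\Lambda_*$. Thus the final $\Lambda$ is at most $\frac83\Lambda_*$, and $V(u)\le16\Lambda_*\varepsilon^2$. Since $\bar u$ minimizes $J_{\Lambda_*}$ on $B$,

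$$\tfrac\alpha2\|u-\bar u\|^2\le J(u)+\Lambda_*V(u)-J(\bar u)\le17\Lambda_*^2\varepsilon^2.\qquad□$$

## 3. Random approximation of the kernel.

For $0\le j\le L$ let $\mathcal D_j$ be the partition of $\Omega_h$ into half-open dyadic cubes of side $\ell_j=2^{-j}$. These cubes form a tree whose leaves are the grid points. We write $Q^+$ for the parent of $Q$ and $x_Q$ for its lower corner. Put

$$a_j(x,\xi)=(\ell_j+|x-\xi|)^{-d},\qquad A_jf(x)=h^d\sum_\xi a_j(x,\xi)f(\xi).$$

Summation over dyadic shells and Schur's test give

$$h^d\sum_\xi a_j(x,\xi)\le CL,\qquad\|A_jf\|\le CL\|f\|.\tag{3.1}$$

LEMMA 3.1. *Let $f$ have a pole at $a$, and suppose that its values cost $\tilde O(1)$ operations each. Then $f=\sum_{j=0}^Lf^j$, where $f^j$ is constant on the cubes of $\mathcal D_j$ and*

$$|f^j(x)|_2\le C\ell_ja_j(x,a).\tag{3.2}$$

*In $\tilde O(1)$ operations one can draw random functions $\hat f^0,\dots,\hat f^L$ such that $\hat f^j$ is a multiple of the indicator of one cube of $\mathcal D_j$ and*

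$$\mathbb E\hat f^j=f^j,\qquad\mathbb E|\hat f^j(x)|_2=|f^j(x)|_2,\qquad\|\hat f^j\|_\infty\le CL\ell_j^{1-d}.\tag{3.3}$$

*Proof.* For $Q\in\mathcal D_j$ set $f_Q=f(x_Q)$ if $|x_Q-a|\ge2\ell_j$ or $j=L$, and $f_Q=0$ otherwise. Define $f^j=f_Q-f_{Q^+}$ on $Q$, with $f_{Q^+}=0$ for the root. The sum telescopes to $f$.

By (1.1), both $f_Q$ and $f_{Q^+}$ are bounded by $C\ell_j^{1-d}$. This proves (3.2) if $|x_Q-a|<5\ell_j$. Otherwise both are values of $f$. The points $x_Q$ and $x_{Q^+}$ are joined by at most $\ell_j/h$ grid steps, all at distance at least $\frac45|x_Q-a|$ from $a$. The second inequality in (1.1) then gives (3.2).

Choose $q\in\{0,\dots,L\}$ uniformly, then $\zeta\in\{-2^q,\dots,2^q\}^d$ uniformly, and translate the cube of $\mathcal D_j$ containing $a$ by $\ell_j\zeta$. The probability $\pi_Q$ of obtaining $Q\in\mathcal D_j$ can be computed in $O(L)$ operations, and

$$\pi_Q\ge(CL)^{-1}\ell_j^da_j(x,a),\qquad x\in Q.$$

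Let $\hat f^j=\pi_Q^{-1}f^j1_Q$ for the chosen cube, and $\hat f^j=0$ if the translate lies outside the grid. Then (3.3) holds. □

We write $\hat f=\sum_j\hat f^j$, so that $\mathbb E\hat f=f$. By the lemma,

$$\|\hat f^j\|^2\le CL^2\ell_j^{2-d},\qquad\mathbb E|\hat f^j(x)|_2^2\le CL\ell_j^{2-d}a_j(x,a).\tag{3.4}$$

Sum over $j$, using the Cauchy–Schwarz inequality and (3.1). With $\Theta=C_0L^4h^{2-d}$ and a suitable constant $C_0\ge1$ we obtain

$$\|\hat f\|^2\le\Theta,\qquad\|\hat f\|_\infty^2\le n\Theta,\qquad h^d\sum_\xi\mathbb E|\hat k_\xi(x)|_2^2\le\Theta\quad\forall x\in\Omega_h.\tag{3.5}$$

The first two bounds hold for every realization.

## 4. A randomized relaxation method for the subproblems.

Fix $v$ and $\Lambda$ as in Proposition 2.2, and let $u^*$ minimize $F_v$ on $B$. Comparison with $u_f$ shows $\|u^*\|\le C$. Let $G(u)=\frac12\|u-v\|^2$ on $B$ and $G=\infty$ elsewhere. Its conjugate has the gradient $DG^*(p)=\Pi_B(v+p)$, where $\Pi_B$ is the pointwise projection onto $B$. This gradient is Lipschitz with modulus 1.

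For $\kappa>0$ and $\delta=\kappa/\Lambda$ we use the exponential penalty

$$\Phi(g)=\kappa\log\Big(1+\sum_{i,x}\exp\frac{\eta_i(g(x))-\varphi_i(x)}\delta\Big),\qquad g:\Omega_h\to\mathbb R^s.$$

It is convex in $g$, Lipschitz with modulus $\Lambda$ for $\|\cdot\|_\infty$, and nondecreasing in $\kappa$. Moreover

$$\Lambda V(u)\le\Phi(Ku)\le\Lambda V(u)+CL\kappa.\tag{4.1}$$

Dividing the terms under the logarithm by their sum defines a probability distribution $\mu(g)$ on the pairs $(i,x)$ and one extra index $0$. Let $\chi_0=0$ and $\chi_{i,x}=D\eta_i(g(x))\cdot k(x,\cdot)$. The latter function has a pole at $x$, and

$$K^*D\Phi(g)=\Lambda\sum_{i,x}\mu_{i,x}\chi_{i,x}.\tag{4.2}$$

If $\|\Delta\|_\infty\le\delta$, then (P3) and the inequalities $e^t\le1+t+t^2$ for $|t|\le1$ and $\log(1+t)\le t$ give

$$\Phi(g+\Delta)\le\Phi(g)+\langle D\Phi(g),\Delta\rangle+\Lambda\Big(\frac12+\frac1\delta\Big)\sum_{i,x}\mu_{i,x}|\Delta(x)|_2^2.\tag{4.3}$$

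The method simulates the flow

$$\dot w=\Pi_B(v+p)-w,\qquad\dot p=-K^*D\Phi(Kw)-p,$$

which is a best response dynamics in the sense of [14]. Fix $0<\underline\kappa\le1$ and put

$$T=\big\lceil n+\Theta\Lambda^2/\underline\kappa\big\rceil,\qquad\text{so that}\qquad T\ge2\Lambda\sqrt{n\Theta/\underline\kappa}.\tag{4.4}$$

The state consists of a control $w\in B$, an estimate $g$ of $Kw$, and $T$ scalar grid functions $f_1,\dots,f_T$, each stored as at most $L+1$ weighted cubes. We abbreviate

$$p=-\frac\Lambda T\sum_{l=1}^Tf_l,\qquad u=\Pi_B(v+p),\qquad r=u-w.$$

These three functions are not updated point by point. In section 5 we construct rates $\rho_\xi$, depending on the current state, such that

$$\frac Tn\Big(2+\frac{r(\xi)^2}\kappa\Big)\le\rho_\xi\le\frac{4T}n\Big(2+\frac{r(\xi)^2}\kappa\Big).\tag{4.5}$$

**Algorithm 2**

0. Set $w=\Pi_Bv$ and $f_1=\dots=f_T=0$. Let $\kappa$ be the smallest of $\underline\kappa,2\underline\kappa,4\underline\kappa,\dots$ with $\kappa\ge\Lambda V(w)$.
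1. Start a *phase* by setting $g=Kw$.
2. For times $0\le t\le2$ run the Markov jump process with the following steps, using fresh random numbers each time.
   - *Control step*, at rate $\rho_\xi$ for each $\xi$. Add $r(\xi)/\rho_\xi$ to $w(\xi)$ and add $z_\xi\hat k_\xi$ to $g$, where $z_\xi=h^dr(\xi)/\rho_\xi$.
   - *Multiplier step*, at rate 1 for each $l$. Draw an index $\iota$ from $\mu(g)$ and replace $f_l$ by $\hat\chi_\iota$, where $\hat\chi_0=0$.
3. If $\kappa=\underline\kappa$, return $w$. Otherwise halve $\kappa$ and go to 1.

Since $\rho_\xi\ge1$, a control step replaces $w(\xi)$ by a convex combination of $w(\xi)$ and $u(\xi)$. Hence $w$ stays in $B$. By (3.5), $\|p\|_\infty\le\Lambda\sqrt{n\Theta}$, so $u$ and $w$ stay within this distance of $\Pi_Bv$ at every point. With (4.4) we get

$$r(\xi)^2/\kappa\le T^2.\tag{4.6}$$

Thus rates and jumps are bounded, which justifies the use of Dynkin's formula below. Initially $V(w)\le\|K(w-u_f)\|_\infty\le C\sqrt\Theta$, so there are $\tilde O(1)$ phases.

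THEOREM 4.1. *At every time of the phase with parameter $\kappa$ we have*

$$\mathbb E\,F_v(w)-F_v(u^*)\le CL\kappa,\qquad\mathbb E\|r\|^2\le CL\kappa,\qquad\mathbb E\|w\|^2\le C(1+L\kappa).$$

*Proof.* Let $\mathcal L$ be the generator of the process. Expectations of $\hat k_\xi$ refer to one fresh draw. From (4.5),

$$|z_\xi|\le\frac{\sqrt\kappa}{2T},\qquad\rho_\xi z_\xi^2\le\frac{h^d\kappa}T.\tag{4.7}$$

By (3.5) and (4.4), every jump of $g$ therefore has maximum norm at most $\delta/4$, and for every $x$

$$\sum_\xi\rho_\xi z_\xi^2\,\mathbb E|\hat k_\xi(x)|_2^2\le\frac{\kappa\Theta}T\le\frac{\kappa\underline\kappa}{\Lambda^2}\le\delta\min\{\delta,1\}.\tag{4.8}$$

We first bound the sampling error $N=g-Kw$. It vanishes at the start of the phase. Its jumps $z_\xi(\hat k_\xi-k_\xi)$ have mean zero and maximum norm at most $\delta/2$. If $N'$ is one of its $sn$ scalar components, then (4.8) gives $\mathcal Le^{\pm N'/\delta}\le e^{\pm N'/\delta}$. Hence $\mathbb Ee^{\pm N'/\delta}\le e^2$ throughout the phase. Summing over components and signs and applying Jensen's inequality, we obtain

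$$\Lambda\,\mathbb E\|N\|_\infty\le CL\kappa.\tag{4.9}$$

Now define

$$R(p)=G^*(p)-\langle p,u^*\rangle+G(u^*),\qquad\mathcal E=G(w)+\Phi(g)+R(p)-F_v(u^*).$$

Since $u$ minimizes the strongly convex function $G-\langle p,\cdot\rangle$,

$$R(p)=G(u^*)-G(u)+\langle p,u-u^*\rangle\ge\tfrac12\|u-u^*\|^2.\tag{4.10}$$

We apply $\mathcal L$ to the terms of $\mathcal E$ in turn. As $G$ is separable and convex and $\rho_\xi\ge1$,

$$\mathcal LG(w)\le G(u)-G(w).$$

The drift of $g$ is $Kr$. Thus (4.3) and (4.8) give

$$\mathcal L\Phi(g)\le\langle D\Phi(g),Ku-Kw\rangle+\tfrac32\kappa.$$

By (4.2), the drift of $p$ is $-K^*D\Phi(g)-p$. Its jumps occur at rate $T$ and have norm at most $2\Lambda\sqrt\Theta/T$. Since $2\Lambda^2\Theta/T\le2\kappa$,

$$\mathcal LR(p)\le-\langle u-u^*,K^*D\Phi(g)+p\rangle+2\kappa.$$

In the sum of these inequalities the terms $\langle D\Phi(g),Ku\rangle$ cancel. Using (4.10), then the convexity and Lipschitz continuity of $\Phi$, and finally (4.1), we find

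$$\begin{aligned}\mathcal{LE}&\le G(u^*)-G(w)-R(p)+\langle D\Phi(g),Ku^*+N-g\rangle+\tfrac72\kappa\\&\le G(u^*)-G(w)-R(p)+\Phi(Ku^*)-\Phi(g)+\Lambda\|N\|_\infty+\tfrac72\kappa\\&\le-\mathcal E+\Lambda\|N\|_\infty+CL\kappa.\end{aligned}$$

With (4.9) this yields $\mathbb E\,\mathcal E(t)\le e^{-t}\,\mathbb E\,\mathcal E(0)+CL\kappa$.

At the start of the first phase $p=0$ and $u=w$, so $\mathcal E\le\Phi(Kw)\le CL\kappa$. Between phases, resetting $g$ raises $\mathbb E\,\mathcal E$ by at most $CL\kappa$, by (4.9), and halving $\kappa$ does not raise it. So if one phase starts with $\mathbb E\,\mathcal E\le C_1L\kappa$, the next starts with $\mathbb E\,\mathcal E\le(e^{-2}C_1+C)L\kappa$. For a large constant $C_1$ this is at most $C_1L\kappa/2$. By induction, $\mathbb E\,\mathcal E\le CL\kappa$ at all times.

Finally, strong convexity, (4.1) and (4.10) give

$$\tfrac12\|w-u^*\|^2+\tfrac12\|u-u^*\|^2\le F_v(w)-F_v(u^*)+R(p)\le\mathcal E+\Lambda\|N\|_\infty .$$

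Taking expectations proves all three assertions. □

## 5. The cost of the relaxation steps.

One step may change $u$ or $g$ at a fixed fraction of all grid points. We therefore store

$$p=\sum_Qp_Q1_Q,\qquad g=\sum_Qo_Q1_Q$$

by their coefficients on the dyadic tree. A step changes $O(L)$ coefficients, and a point value is a sum along one path. It remains to maintain the two sampling distributions.

LEMMA 5.1. *Rates satisfying (4.5) can be maintained with $\tilde O(n)$ operations at the start of a phase and $\tilde O(1)$ operations per step. Computing $\sum_\xi\rho_\xi$, computing a given $\rho_\xi$, and drawing $\xi$ with probability proportional to $\rho_\xi$ each take $\tilde O(1)$ operations.*

*Proof.* Let $\Pi_\xi$ be the projection onto the interval of $B$ at $\xi$, and let $t_\pm=\max\{\pm t,0\}$. The functions

$$\omega_\xi^\pm(c)=1+\min\Big\{T^2,\ \kappa^{-1}\big(\Pi_\xi(v(\xi)+c)-w(\xi)\big)_\pm^2\Big\}$$

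are monotone in $c\in\mathbb R$. By (4.6), their values at $c=p(\xi)$ add up to $2+r(\xi)^2/\kappa$.

Fix a sign, and let $[t]$ denote $t$ rounded up to an integer power of $1+1/L$. At each cube $Q$ we store the function

$$W_Q(c)=\big[\omega^\pm_\xi(c+p_Q)\big]\ \text{ if }Q=\{\xi\},\qquad W_Q(c)=\Big[\sum_{P^+=Q}W_P(c+p_Q)\Big]\ \text{ otherwise}.$$

Since $(1+1/L)^{L+1}\le4$, this is a monotone step function with values in $[1,4n(1+T^2)]$. It therefore has $O(L\log T)$ steps. For a leaf the breakpoints are explicit. For any other cube they are obtained by merging those of the $2^d$ children. A change of one $p_Q$ or one $w(\xi)$ affects only the functions on a path to the root. This gives the bounds for initialization and updates.

Place the mass $W_{\Omega_h}(0)$ at the root. Pass the mass of each cube to its children $P$ in proportion to the values $W_P(\sum_{Q\supsetneq P}p_Q)$. The ratio of the mass of a cube to its value starts at 1 and is multiplied by a factor in $[1,1+1/L]$ at each level. Hence the mass $\rho_\xi^\pm$ arriving at $\xi$ lies between $\omega_\xi^\pm(p(\xi))$ and $4\omega_\xi^\pm(p(\xi))$. It can be computed, or sampled from, by one descent. Now take $\rho_\xi=\frac Tn(\rho_\xi^++\rho_\xi^-)$. □

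The distribution $\mu(g)$ needs another argument, because $g$ is vector-valued and the $\eta_i$ may be nonlinear. Adding a constant to $g$ on a cube changes the relative weights inside the cube. It does so only in proportion to the oscillation of $g$ there, and this oscillation is small on average because $K$ is smoothing.

LEMMA 5.2. *At any time, an exact sample from $\mu(g)$ can be drawn at expected cost $\tilde O(1)$. Maintaining the necessary data costs $\tilde O(1)$ operations per step and an expected further $\tilde O(T)$ operations per phase.*

*Proof.* Put $o^j=\sum_{Q\in\mathcal D_j}o_Q1_Q$. At the start of a phase let $o^0$ be the mean of $Kw$. For $j\ge1$ let $o^j$ be the difference between the averages of $Kw$ over the cubes of $\mathcal D_j$ and of $\mathcal D_{j-1}$.

Write $c_Q=\sum_{P\supsetneq Q}o_P$ and $b_{i,Q}(c)=\eta_i(c+o_Q)-\eta_i(c)$. Then

$$\eta_i(g(x))=\eta_i(0)+\sum_{Q\ni x}b_{i,Q}(c_Q),\tag{5.1}$$

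and $b_{i,Q}$ is Lipschitz with modulus $|o_Q|_2$ by (P3). Each cube stores a possibly outdated copy $\tilde c_Q$ of $c_Q$, which is exact at the start of the phase. We maintain the conditions

$$|o_Q|_2\,|c_Q-\tilde c_Q|_\infty\le\frac\delta{L+1}.\tag{5.2}$$

Let $\tilde\eta_i(x)$ be the right-hand side of (5.1) with $\tilde c_Q$ in place of $c_Q$. By (5.2), it differs from $\eta_i(g(x))$ by at most $\sqrt s\,\delta$.

*Sampling.* We store

$$Z_{i,Q}=e^{b_{i,Q}(\tilde c_Q)/\delta}\sum_{P^+=Q}Z_{i,P},$$

where for a leaf $\{x\}$ the sum is replaced by $e^{(\eta_i(0)-\varphi_i(x))/\delta}$. One descent then draws an index with weights $e^{(\tilde\eta_i(x)-\varphi_i(x))/\delta}$, the index $0$ having weight 1. These agree with the unnormalized weights of $\mu(g)$ up to factors $e^{\pm\sqrt s}$. For the drawn index the factor can be computed along its path. Rejection sampling thus gives an exact sample after at most $e^{2\sqrt s}$ expected trials.

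*Maintaining (5.2).* To *refresh* $Q$ means to set $\tilde c_Q=c_Q$. Each cube also stores the set $X_Q$ of those values of $c_Q$ for which (5.2) would hold at $Q$ and at all its descendants. This is a possibly empty or unbounded box in $\mathbb R^s$, namely the intersection of the box (5.2) with the sets $X_P-o_Q$ for the children $P$. A refresh, or a change of $o_Q$, affects the stored sums and boxes only on the path to the root.

After a control step we first refresh the cubes whose coefficients have changed. Then, as long as $0\notin X_{\Omega_h}$, one descent finds a cube violating (5.2), and we refresh it. Call this a *repair*. A repair costs $\tilde O(1)$ and creates no new violation. Initialization costs $\tilde O(n)$, so it remains to count the repairs.

*The number of repairs.* Between a repair of $Q$ and the preceding time at which $\tilde c_Q$ was set, $o_Q$ is constant and $c_Q$ moves by more than $\delta/((L+1)|o_Q|_2)$. Let $\Delta c_Q$ be the change of $c_Q$ in a step, and evaluate $o_Q$ just before that step. The number of repairs in the phase is at most

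$$\frac{L+1}\delta\sum_{\text{control steps}}\ \sum_Q|o_Q|_2\,|\Delta c_Q|_2.\tag{5.3}$$

For a step at $\xi$ and any $x\in Q$ we have $|\Delta c_Q|_2\le|z_\xi|\sum_j|\hat k^j_\xi(x)|_2$. By (3.2) and (3.3), the expected movement of $c_Q$ per unit time, given the state, is at most

$$H(x)=C\sum_j\ell_j(A_j|r|)(x).$$

By (3.1), $\|H\|\le CL\|r\|$. Averaging over $x\in Q$ shows that the double sum in (5.3) grows at a conditional rate of at most

$$\sum_j\ell_j^{-d}\|o^j\|\,\|H\|\le CL\|r\|\sum_j\ell_j^{-d}\|o^j\|.\tag{5.4}$$

We next bound $\|o^j\|$. Put $K^jw=h^d\sum_\xi w(\xi)k_\xi^j$. Then $K=\sum_jK^j$, and $\|K^jw\|\le CL\ell_j\|w\|$ by (3.1) and (3.2). The initial $o^j$ is the image of $Kw$ under an orthogonal projection which annihilates $K^{j'}w$ for $j'<j$. So its norm is at most $CL\ell_j\|w\|$.

During the phase $o^j$ has drift $K^jr$. By (3.4), (4.7) and $T\ge\ell_j^{-d}$, the expected squared norm of its martingale part grows at a rate of at most

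$$\frac\kappa T\,CL^2\ell_j^{2-d}\le CL^2\kappa\ell_j^2.$$

Theorem 4.1 now gives $\mathbb E\|o^j\|^2\le CL^3\ell_j^2(1+\kappa)$ at all times. Insert this and $\mathbb E\|r\|^2\le CL\kappa$ into (5.4), using the Cauchy–Schwarz inequality. The expected number of repairs is at most

$$\frac{CL^4}\delta\sqrt{\kappa(1+\kappa)}\sum_j\ell_j^{1-d}\le CL^4h^{1-d}\frac\Lambda{\sqrt{\underline\kappa}}\le CL^2T,$$

where the last step uses (4.4) and $\sqrt{n\Theta}\ge L^2h^{1-d}$. □

*Proof of Proposition 2.2.* We simulate Algorithm 2 by drawing an exponential waiting time with the total rate $T+\sum_\xi\rho_\xi$, and then the step which occurs. By (4.5) and Theorem 4.1, the expected total rate is at most

$$T+4T\big(2+\kappa^{-1}\mathbb E\|r\|^2\big)\le CLT.$$

By Lemmas 3.1, 5.1 and 5.2, a phase has expected cost $\tilde O(T)$, and so does the whole run.

Choose $\underline\kappa=\tau/(C_2L)$ with a constant $C_2\ge1$ so large that Theorem 4.1 bounds the expected final error by $\tau/4$. Abort the run when it exceeds four times the bound on its expected cost. By Markov's inequality it returns a $\tau$-minimizer with probability at least $1/2$. We make $\lceil\log_2(2/\vartheta)\rceil$ independent runs and keep the output with the smallest value of $F_v$. Since $T=\tilde O(n+h^{2-d}\Lambda^2/\tau)$, the proposition follows. □

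## 6. Application to the control problem.

**Example 1 (revisited)** Split each cell $x+[0,h]^d$, $x\in\Omega_h$, into the $d!$ standard simplices along its main diagonal. Controls are constant on cells, so that $\|u\|$ is the $L^2(\Omega)$-norm. Let $S_hu$ be the continuous piecewise linear Galerkin solution of the state equation. We impose control bounds on each cell, the state bound at the nodes, and (1.2) on each simplex.

Thus $Ku(x)$ consists of $S_hu(x)$ and the gradients of $S_hu$ on the $d!$ simplices of the cell at $x$. Each $\eta_i$ is either the first coordinate or the function $\sqrt{1+|\cdot|_2^2}$ of one of these gradients, so (P3) holds. Dividing the cost by $1+\beta$ gives (P2) with $\alpha=\beta/(1+\beta)$. The discrete bounds and the load vectors of $y_d$ and $u_d$ are regarded as input.

LEMMA 6.1. *After a precomputation of $O(n\log n)$ operations, this discretization satisfies (P4) and (P5), with constants depending only on $d$.*

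*Proof.* On each simplex the components of the gradient are difference quotients along grid edges. Consequently the stiffness matrix is $h^d$ times the standard $(2d+1)$-point approximation of $-\triangle$. The corresponding Green's function of period 2 is

$$\Gamma(x)=2^{-d}\sum_{\omega\ne0}\frac{e^{\mathrm i\omega\cdot x}}{4h^{-2}\sum_{l=1}^d\sin^2(h\omega_l/2)},\qquad\omega\in\pi\mathbb Z^d\cap(-\pi/h,\pi/h]^d.$$

A difference quotient of $\Gamma$ of order $\nu\in\{0,1,2\}$ has a periodic symbol whose derivatives of order $q$ are bounded by $C_q|\omega|^{\nu-2-q}$. Split the sum by a smooth periodic partition of unity into pieces with $|\omega|$ of order $2^j$, $0\le j\le L$. Estimating each piece directly, and also after $d+1$ summations by parts, bounds it by

$$C\,2^{j(d+\nu-2)}(1+2^j|x|)^{-d-1},$$

where $|x|$ is the periodic distance from $0$. The sum over $j$ is at most $C(h+|x|)^{1-d}$ for $\nu\le1$, and at most $C(h+|x|)^{-d}$ for $\nu\le2$.

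The Dirichlet Green's function is

$$\sum_{\sigma\in\{-1,1\}^d}\sigma_1\cdots\sigma_d\ \Gamma\big(x-(\sigma_1\xi_1,\dots,\sigma_d\xi_d)\big),$$

and each reflected point has periodic distance at least $|x-\xi|$ from $x$. The load of a cell is distributed to its vertices with fixed weights. So each component of $k$ is a fixed combination of these terms or of their first difference quotients, shifted by $O(h)$. This proves (1.1) for rows and columns.

A fast Fourier transform tabulates $\Gamma$, after which an entry of $k$ costs $O(1)$. Fast sine transforms give $Ku$ and $DJ(u)$ in $O(n\log n)$ operations. □

Taking $\varepsilon=h$ in Theorem 2.1 gives the result announced in the abstract.

COROLLARY 6.2. *Let $d\ge2$, and suppose that the discretized Example 1 has a feasible control whose norm is bounded independently of $h$. Then $n(\log n)^{O(1)}$ operations produce, with probability at least $1-1/n$, a control which obeys the control bounds, exceeds the optimal discrete cost by at most $O(h^2)$, and violates the state bound and (1.2) by $O(h)$.*

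*If that feasible control satisfies the state bound and (1.2) with a margin independent of $h$, then the violation is $O(h^2)$ and the $L^2$-distance to the discrete optimal control is $O(h)$. The constants depend on $d$, $\beta$, the norms of $y_d$, $u_d$ and the feasible control, and in the second statement on the margin.*

The zero control is feasible in both test problems of [10], and in the first of them it has a fixed margin. Hence the first statement applies to both problems and the second to the first problem.

Under additional assumptions on the data, the outputs also converge to the solution in function space, still without a constraint qualification.

COROLLARY 6.3. *Let $d\in\{2,3\}$ and $0<\theta<1$. Suppose that the continuous Example 1 is feasible and that all four bounds are finite and Lipschitz. Take cell averages of the control bounds. Take the values at $x\in\Omega_h$ of $\varphi_y$ and of the right-hand side of (1.2), both increased by $h^\theta$. Then the first part of Corollary 6.2 applies for small $h$, and the outputs $u_h$ of successful runs converge in $L^2(\Omega)$ to the optimal control $u^\circ$ of the continuous problem as $h\to0$.*

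*Proof.* Let $S$ be the exact solution operator and let $P_h$ denote cell averaging. Choose $q<\infty$ with $1-d/q>\theta$. By odd reflection, $S$ is bounded from $L^q$ to $W^{2,q}$ and from $W^{-1,q}$ to $W^{1,q}$. On quasi-uniform meshes of convex polygons and polyhedra, the Ritz projection is bounded in $W^{1,\infty}$ uniformly in $h$ [19], [12]. Together with interpolation estimates, the bound $\|u-P_hu\|_{W^{-1,q}}\le Ch\|u\|_{L^q}$ and the Gagliardo–Nirenberg inequality, this gives

$$\|Su-S_hu\|_{W^{1,\infty}}+\|S(u-P_hu)\|_{W^{1,\infty}}\le C_qh^{1-d/q}\|u\|_{L^\infty}.$$

Hence $P_hu^\circ$ is feasible for the discrete problem when $h$ is small.

Let $j$ be the continuous reduced cost. By Corollary 6.2, $\limsup j(u_h)\le j(u^\circ)$, and the pairs $(Su_h,u_h)$ violate the continuous constraints by $O(h^\theta)$. The family $(u_h)$ is bounded, and every weak limit point is feasible and optimal. Therefore $u_h\rightharpoonup u^\circ$. The inequality

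$$j(u_h)\ge j(u^\circ)+\langle Dj(u^\circ),u_h-u^\circ\rangle+\tfrac\beta2\|u_h-u^\circ\|^2_{L^2(\Omega)}$$

shows that the convergence is strong. □

The results have three limitations. The work in Theorem 2.1 grows like $\varepsilon^{-2}$ for $\varepsilon<h$, so the method is not a solver for arbitrarily high accuracy. Conditions (P4) and (P5) have been verified only for the Laplacian on a cube with a uniform mesh. Finally, the logarithmic factors have not been optimized, and we make no claim about practical performance.
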